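# Local Regret at the Boundary in Nonconvex Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Aydore, Dicker and Foster judge forecasts by the first-order gain from shifting all of them by one vector and projecting back onto the feasible set. At interior points they let the shift tend to zero. We ask how small this limit can be made when forecasts may lie on the boundary. Every deterministic learner has linear regret. For randomized learners with unit gradients, window $w$ and horizon $T$ in dimension $d$, the minimax regret is $T\min\{1,d/w\}$ up to logarithmic factors. The best dimension-free rate is only $T/(\log w)^{\Theta(1)}$. A learner that accesses the feasible set through polynomially many projections cannot beat this slow rate even in polylogarithmic dimension, and one projection per round attains a rate of this form.

## 1 Introduction

A forecaster who updates a nonconvex model online cannot hope to compete efficiently with the best parameter in hindsight. Hazan, Singh and Zhang [11] therefore measured performance by gradients averaged over a window. Aydore, Dicker and Foster [3] derived a different measure from calibration: no common shift of the forecasts should reduce their loss. For interior forecasts and vanishing shifts, they showed that gradient descent has a logarithmic, dimension-free regret. They left boundary points for future work.

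Shifts of a fixed length have since been studied closely. Cai et al. [4] proved that gradient descent gains at most $O(\sqrt{\delta T})$ from shifts of length $\delta\le1$, for unit gradients and diameter. Guarantees of order $\sqrt T$ also hold for proximal maps [5] and exact-form maps [17]. These bounds say nothing after we divide by $\delta$ and let $\delta\to0$. Constrained gradient equilibrium [2, 13] is an infinitesimal notion, but it tests only the directions that are feasible at all the forecasts at once.

The closest work is by Ahunbay [1], who defines regret against a vector field projected onto the tangent cone. The limit in [3] is this regret for constant fields. His guarantee for gradient descent against an adversary requires the field to point into the feasible set everywhere, and no nonzero constant field does so on a compact set. We know of no earlier bounds on what an arbitrary learner can achieve here.

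We determine the minimax value of the limit up to logarithms. Our main result is a lower bound: at the boundary of a suitable set, a single constant direction acts like a swap deviation. As a consequence, no dimension-free polynomial rate exists. A rate polynomial in the dimension does exist, but no learner with polynomially many projections attains it.

## 2 Setting

A feasible set is a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter at most $M$. In round $t\le T$ the learner chooses $x_t\in\mathcal K$ and then observes $r_t\triangleq-\nabla f_t(x_t)$. The loss $f_t$ may be nonconvex, and its gradient is bounded by $G$ and $\beta$-Lipschitz. It may depend on earlier rounds, but not on the learner's random draw in round $t$. Terms with $t\le0$ are zero. We write $C$ for universal constants, whose value may change.

### 2.1 Regret Analysis

Let $D_u(x)\triangleq\operatorname{proj}_{\mathcal K}(x+u)-x$. In [3], forecasts are called calibrated if the average of $\langle D_u(x_t),r_t\rangle$ is asymptotically nonpositive, uniformly in $u$. For interior points and $u\to0$, this leads to
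$$PR_w(T)=\sum_{t=1}^T\Big\|\frac1w\sum_{s=t-w+1}^t\nabla f_s(x_s)\Big\|^2 .$$

### 2.2 Local Regret at the Boundary

Let $\mathcal C(x)$ be the tangent cone of $\mathcal K$ at $x$, and let $\Pi_x$ be the projection onto it. This map is positively homogeneous and 1-Lipschitz. The vector $u-\Pi_xu$ is normal to $\mathcal K$ at $x$ and orthogonal to $\Pi_xu$.

It is classical that $D_{\delta u}(x)/\delta\to\Pi_xu$ as $\delta\downarrow0$ [18]. All these maps are 1-Lipschitz in $u$, so the convergence is uniform on the unit ball. Hence
$$E_{t,w}\triangleq\lim_{\delta\downarrow0}\frac1\delta\sup_{\|u\|\le\delta}\frac1w\sum_{s=t-w+1}^t\langle D_u(x_s),r_s\rangle=\max_{\|u\|\le1}\frac1w\sum_{s=t-w+1}^t\langle\Pi_{x_s}u,r_s\rangle .$$

**Definition 2.1** (Tangent regret). $TR_w(T)\triangleq\sum_{t=1}^TE_{t,w}^2$.

We have $0\le E_{t,w}\le G$, and $TR_w=PR_w$ when all forecasts are interior. As in the definition of calibration, only shifts that reduce the loss count. Otherwise even the minimizer of a fixed linear loss would be penalized.

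## 3 Bound Analysis

We treat three scenarios: (i) the learner is deterministic, (ii) it is randomized and knows $\mathcal K$, (iii) it is randomized and accesses $\mathcal K$ only through projections. The lower bounds for the last two come from the following theorem, proved in Section 5.

**Theorem 3.1.** *There is a universal constant $C$ such that the following hold for all $G,M>0$ and $T\ge w\ge C$.*

*(a) Let $d\ge C$ and $d_w=\min\{d,w\}$. There is a feasible set in $\mathbb R^d$ on which every randomized learner satisfies, for some fixed sequence of linear losses,*
$$\mathbb E\,TR_w(T)\ge\frac{G^2T}{(\log d_w)^C}\cdot\frac{d_w}{w}.$$

*(b) Let $Q\ge1$ and $d\ge(\log w)^C\log(QT)$. Suppose a randomized learner accesses the feasible set only through at most $Q$ calls to $\operatorname{proj}_{\mathcal K}$. Then for some feasible set in $\mathbb R^d$ and some fixed sequence of linear losses,*
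$$\mathbb E\,TR_w(T)\ge\frac{G^2T}{(\log w)^C}.$$

For $d\ge w=T$, the proof gives $\mathbb E\,E_{T,T}\ge G/(\log T)^C$. So for no $\alpha>0$ is there a dimension-free guarantee $\sum_t\langle D_u(x_t),r_t\rangle=O(G\|u\|T^{1-\alpha})$ that holds for all shifts $u$ simultaneously.

### 3.1 Scenario 1: the learner is deterministic

As in classical calibration [15], randomization is necessary.

**Proposition 3.2.** *Let $\mathcal K$ have at least two points. For every deterministic learner there are linear losses with $E_{t,w}\ge G/6$ for all $t\ge w$.*

*Proof.* Let $a,b\in\mathcal K$ be at maximal distance, and let $u=(b-a)/\|b-a\|$. Put $v=\Pi_{x_t}u$ and $v'=\Pi_{x_t}(-u)$. The vectors $(b-x_t)/\|b-a\|$ and $(a-x_t)/\|b-a\|$ are tangent at $x_t$ and have norm at most one. Their inner products with $u$ and $-u$, respectively, add up to one. Thus $\|v\|+\|v'\|\ge1$.

Since $u-v$ is normal, $\langle v,v'\rangle\ge\langle u,v'\rangle=-\|v'\|^2$. Likewise $\langle v,v'\rangle\ge-\|v\|^2$. Therefore
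$$\|2v+v'\|^2\ge4\|v\|^2+\|v'\|^2-4\min\{\|v\|,\|v'\|\}^2\ge\max\{\|v\|,\|v'\|\}^2\ge\tfrac14 .$$
The past determines $x_t$, so we may take $r_t=G(2v+v')/\|2v+v'\|$. Summing $\langle2v+v',r_t\rangle\ge G/2$ over a window gives $3E_{t,w}\ge G/2$. ∎

### 3.2 Scenario 2: the learner is randomized and knows $\mathcal K$

**Theorem 3.3.** *On every feasible set, some randomized learner has $\mathbb E\,TR_w(T)\le CG^2T\min\{1,d/w\}$.*

This matches Theorem 3.1(a) up to a power of $\log d_w$. The proof combines the reduction of Gordon, Greenwald and Marks [10], chaining of experts [6], and the local randomization of Kakade and Foster [12] and Foster and Hart [9].

*Proof.* **Choosing directions.** The gains $g_t(u)=\langle\Pi_{x_t}u,r_t\rangle$ are $G$-Lipschitz. We construct finitely supported distributions $\mu_t$ on the unit ball, depending only on $g_1,\dots,g_{t-1}$, such that every interval $I$ of at most $w$ rounds satisfies
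$$\max_{\|u\|\le1}\sum_{t\in I}\big(g_t(u)-\mathbb E_{\mu_t}g_t\big)\le CG\sqrt{dw}.\tag{1}$$

First consider $n$ experts whose gains in each round differ by at most $\Delta$. On the simplex, the function $\sum_i(p_i+\frac1n)\log(p_i+\frac1n)$ is $\frac12$-strongly convex in $\ell_1$, and its Bregman divergences are at most $2\log(n+1)$. Mirror descent with step $\alpha$ thus has regret at most $2\log(n+1)/\alpha+\alpha\Delta^2w$ on every such interval. For the best $\alpha$ this is at most $3\Delta\sqrt{w\log(n+1)}$.

Let $U_0=\{0\}$. For $1\le i\le\lceil\log_2w\rceil$, let $U_i$ be a maximal $2^{-i}$-separated subset of the ball. Join each point of $U_{i+1}$ to a nearest point of $U_i$, and delete the points with no descendant in the last level. A node at level $i$ has at most $5^d$ children, and its leaves lie within $2^{1-i}$ of it.

Each node mixes the leaf distributions of its children by mirror descent, with $\Delta=2^{2-i}G$. Let $\mu_t$ be the distribution at the root. The regrets along the path to any leaf sum to at most $CG\sqrt{dw}$. Rounding $u$ to a leaf costs at most $G$ over $I$, which proves (1).

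**Choosing a forecast.** Put $F_t(x)=\mathbb E_{u\sim\mu_t}\Pi_xu\in\mathcal C(x)$ and $\epsilon=G/((G+\beta)w)$. We claim that some finitely supported distribution $\nu_t$ on $\mathcal K$, concentrated within $\epsilon$ of a point of $\mathcal K$, has $\|\mathbb E_{\nu_t}F_t\|\le\epsilon$.

Suppose not. For each $x\in\mathcal K$, separation gives a vector with positive inner product with $F_t(y)$ for all $y\in\mathcal K$ within $\epsilon$ of $x$. A partition of unity combines these vectors into a continuous field $V$ with $\langle V(y),F_t(y)\rangle>0$ on $\mathcal K$. By Brouwer's theorem, some $y$ equals $\operatorname{proj}_{\mathcal K}(y+V(y))$. Then $V(y)$ is normal at $y$, a contradiction.

The learner draws $x_t\sim\nu_t$. The variable $X_t=\mathbb E_{\mu_t}g_t=\langle F_t(x_t),r_t\rangle$ is bounded by $G$. Given the past and $f_t$, its mean is at most $(G+\beta)\epsilon=G/w$. So $\sum_{t\in I}X_t$ is at most $G$ plus a martingale sum with second moment at most $G^2w$. Together with (1), this gives $\mathbb E\,E_{t,w}^2\le CG^2d/w$. Finally, $E_{t,w}\le G$ always. ∎

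For the growing window $w=t$, restart at each round $2^i$ with window parameter $2^i$. Minkowski's inequality gives $\mathbb E\,E_{t,t}^2\le CG^2d/t$, and hence
$$\mathbb E\sum_{t\le T}E_{t,t}^2\le CG^2d\,(1+\log T).$$
The logarithmic bound of [3] therefore survives at the boundary, at the price of randomization and a factor $d$. Since $E_{t,t}\ge E_{t,T}$, Theorem 3.1(a) shows that for $T\ge d$ this factor is necessary up to logarithms.

### 3.3 Scenario 3: the learner is randomized and uses projections

Theorem 3.1(b) rules out an efficient version of the preceding learner. If $T=w\ge C$ and $\mathbb E\,TR_w(T)\le\epsilon G^2T$ on all feasible sets in $\mathbb R^d$, it gives
$$Qw\ge\exp\big(\min\{d,1/\epsilon\}^{1/(C+1)}\big).$$
We now attain an inverse polylogarithmic rate in every dimension.

**Theorem 3.4.** *For $w\ge2$, a randomized learner with at most one projection per round achieves*
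$$\mathbb E\,TR_w(T)\le CT\Big(\frac{G^2}{\log^2w}+\frac{\beta^2M^2}{\sqrt w}\Big).$$

The learner runs projected gradient descent on calibrated forecasts of the gradient. The harmonic forecasts, their replay, and their analysis by the Hilbert transform are due to Fishelson and Mohri [8].

*Proof.* Let
$$J=\lceil w^{1/6}\rceil,\qquad b=J^2,\qquad \eta=\frac MG\sqrt{\frac Jw},\qquad H=\sum_{j=1}^J\frac1j,\qquad \pi_j=\frac1{jH}.$$
Split time into batches of $b$ rounds, and let $\bar r_i$ be the average of $r_t$ in batch $i$. For $i\le0$, set $\bar r_i=0$ and $y_i=\operatorname{proj}_{\mathcal K}(0)$. For $i\ge1$, set
$$p_i=\sum_{j=1}^J\pi_j\bar r_{i-j},\qquad y_i=\operatorname{proj}_{\mathcal K}(y_{i-1}+\eta p_i).$$
In each round $t$ of batch $i$, draw $j_t\sim\pi$ and play $x_t=y_{i-j_t}$.

Fix a window, and let $I$ index the complete batches in it. The remaining rounds contribute at most $2bG$. For $\|u\|\le1$, write $v_i=\Pi_{y_i}u$. Since $\|x_t-y_i\|\le\eta GJ$, batch $i$ contributes at most
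$$b\sum_j\pi_j\langle v_{i-j},\bar r_i\rangle+2b\beta\eta GJ+Z_i,\qquad Z_i=\sum_j\Big\|\sum_{t\in\text{batch }i}(1[j_t=j]-\pi_j)\nabla f_t(y_i)\Big\|.$$
Here $Z_i$ does not depend on $u$. Cauchy–Schwarz and the orthogonality of martingale differences give $\mathbb EZ_i^2\le JbG^2$.

Put $q_i=\bar r_i\,1[i\in I]$. Reindexing, and bounding the terms near the left end of $I$, we get
$$\sum_{i\in I}\sum_j\pi_j\langle v_{i-j},\bar r_i\rangle\le\sum_{i\in I}\langle v_i,p_i\rangle+\sum_{i\in I}\Big\|\sum_j\pi_j(q_{i+j}-q_{i-j})\Big\|+2JG .$$
The sums $\sum_{j\le J}\sin(j\vartheta)/j$ are bounded uniformly in $J$ and $\vartheta$ [19]. By Parseval and Cauchy–Schwarz, the middle term is at most $C|I|G/H$.

Both $y_{i-1}+\eta p_i-y_i$ and $u-v_i$ are normal at $y_i$, so
$$\eta\langle v_i,p_i\rangle\le\langle v_i,y_i-y_{i-1}\rangle\le\langle u,y_i-y_{i-1}\rangle .$$
The first term thus telescopes to at most $M/\eta$. Using $|I|\le w/b$ and Minkowski's inequality,
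$$\big(\mathbb E\,E_{t,w}^2\big)^{1/2}\le C\Big(\frac GH+G\sqrt{\frac Jb}+\frac{GJb}w+\beta\eta GJ+\frac{Mb}{\eta w}\Big)\le C\Big(\frac G{\log w}+\frac{\beta M}{w^{1/4}}\Big).\qquad∎$$

## 4 Conclusion

At the boundary, the vanishing-shift regret of [3] has minimax value $G^2T\min\{1,d/w\}$ up to logarithms. For bounded $\beta M/G$, its worst case over all dimensions is $G^2T/(\log w)^{\Theta(1)}$. Learners with polynomially many projections face this slow rate already in polylogarithmic dimension. The exponent of the logarithm in our lower bound is large, and we did not optimize it. Its true value remains open.

## 5 Appendix

The hard set is cut out of the product of a cube and a cone. The cone holds many nearly orthogonal directions. After projection, each of them raises essentially one coordinate of the cube, and the learner's current face decides which. To escape all these directions, the learner would have to guess future losses.

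The dyadic arrangement of the losses follows the idea of the swap regret lower bounds in [7, 16]. Hiding directions from an oracle is a standard device that goes back to [14].

Fix an integer $k\ge1$ and put
$$N=2^k,\qquad m=240(k+4)^3,\qquad\tau=m^{-4},\qquad\theta=m^{-11}.$$

**Labels.** There are $N$ phases, numbered $0,\dots,N-1$. A *block* is a set of phases $\{i2^l,\dots,(i+1)2^l-1\}$ with $0\le l\le k$, so there are fewer than $2N$ blocks. A *labeling* $\omega$ gives each block a list of $k+4$ elements of $[m]$. Let $A_\omega(p)$ be the union of the lists of the blocks containing phase $p$.

For nonempty $S\subseteq[m]$, let $\sigma_\omega(S)$ be the least integer $\sigma\ge0$ such that $S$ meets the list of every block starting at or after $\sigma$. Take the first block of length $2^l$ starting at or after $\sigma_\omega(S)$, and let $i_{\omega,l}(S)$ be the least element of $S$ in its list. If there is no such block, let $i_{\omega,l}(S)=\min S$.

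**Lemma 5.1.** *If $\sigma_\omega(S)\le p<N$, then $i_{\omega,l}(S)\in A_\omega(p)$ for some $l$.*

*Proof.* Let $s_l$ be the least multiple of $2^l$ that is at least $\sigma_\omega(S)$. Take the largest $l\le k$ with $s_l\le p$. If $l<k$, then $p<s_{l+1}\le s_l+2^l$. If $l=k$, then $p<s_l+2^l$ as well. So the block of length $2^l$ starting at $s_l$ contains $p$. ∎

**The feasible set.** Let $\Omega$ be a set of labelings. A *key* is a triple $\phi=(\omega,j,l)$ with $\omega\in\Omega$, $j\in[m]$ and $0\le l\le k$. Suppose the keys have unit vectors $v_\phi\in\mathbb R^n$ that are *separated*, meaning $\langle v_\phi,v_\psi\rangle\le\theta$ for $\phi\ne\psi$. For $(h,\zeta)\in\mathbb R^n\times\mathbb R$ and $|S|\ge j$, define
$$\ell_\phi(h,\zeta)=\frac{\langle v_\phi,h\rangle-\theta\zeta}{1-\theta},\qquad a_{\phi,S}=\begin{cases}\tau\mathbf 1_S+(1-\tau)\mathbf 1_{\{i_{\omega,l}(S)\}},&|S|=j,\\ \tau\mathbf 1_S,&|S|>j.\end{cases}$$
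Then
$$\ell_\phi(v_\phi,1)=1,\qquad\ell_\psi(v_\phi,1)\le0\ \ (\psi\ne\phi),\qquad\ell_\phi(h,\zeta)\le\|h\|\ \text{ if }\|h\|\le\zeta.\tag{2}$$
In dimension $d=m+n+1$, let
$$\mathcal K_0=\{(z,h,\zeta):z\in[0,1]^m,\ \|h\|\le\zeta\le\tau/2\},$$
$$\mathcal K=\{(z,h,\zeta)\in\mathcal K_0:\langle a_{\phi,S},z\rangle\ge\ell_\phi(h,\zeta)\text{ for all }\phi=(\omega,j,l)\text{ and }|S|\ge j\}.$$
Both sets are compact and convex. Scaling them by $M/\operatorname{diam}\mathcal K_0$ preserves their tangent cones, so we may ignore $M$.

**Test directions.** Fix $\omega\in\Omega$ and a phase $p$. Put
$$\rho=10(k+1)\mathbf 1_{A_\omega(p)}-\mathbf 1,\qquad R=(\rho,0,-m^{-2}).$$
Since $10(k+1)|A_\omega(p)|\le m/24$, we have $\|R\|\le m$. We use the directions
$$u_\phi=(0,\nabla\ell_\phi),\qquad u^-=(-\mathbf 1,0,0),\qquad u^\circ=(m^{-6}\mathbf 1,0,-1),$$
whose norms are at most $2$, $\sqrt m$ and $2$. For $x\in\mathcal K$, write $g(u)=\langle\Pi_xu,R\rangle$ and
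$$W(x)=\frac1{k+1}\sum_{j,l}g(u_{(\omega,j,l)})+\frac4m\,g(u^-)+8m^4g(u^\circ).\tag{3}$$
The coefficients in (3), each multiplied by the norm of its direction, sum to at most $m^5$.

For $x=(z,h,\zeta)\in\mathcal K_0$, let $S=\{i:z_i=0\}$. We say that $x$ *anticipates* if $|S|>m/2$ and $\sigma_\omega(S)>p$.

**Lemma 5.2.** *Every $x\in\mathcal K$ has $W(x)\ge-1$. If $x$ does not anticipate, then $W(x)\ge1$.*

*Proof.* If the projection of $u$ onto the tangent cone of $\mathcal K_0$ is tangent to $\mathcal K$, then it equals $\Pi_xu$. We use this in the first two steps.

*Step 1: the direction $u^\circ$.* Its projection for $\mathcal K_0$ has $z$-part $m^{-6}\mathbf 1_{\{i:z_i<1\}}$. Its $(h,\zeta)$-part is
$$0\ \text{ if }\zeta=0,\qquad(0,-1)\ \text{ if }\|h\|<\zeta,\qquad-\frac{(h,\zeta)}{2\zeta}\ \text{ if }\|h\|=\zeta>0 .$$
A short step in this direction stays in $\mathcal K_0$.

Consider a constraint $\langle a,z\rangle\ge\ell_\phi(h,\zeta)$ that is tight at $x$. By (2), both sides lie in $[0,\tau/2]$, so $z_i\le\frac12$ on the support of $a$. Along the step, the left side grows at rate at least $\tau m^{-6}=m^{-10}$. The right side grows at rate at most $\theta/(1-\theta)\le m^{-10}$. The direction is therefore tangent to $\mathcal K$, and
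$$g(u^\circ)\ge-m^{-5}+\tfrac12m^{-2}\,1[\zeta>0].$$
If $\zeta>0$, we bound the other terms by $|g(u)|\le m\|u\|$ and obtain $W(x)\ge4m^2-8/m-2m^2-4\sqrt m\ge1$.

From now on $\zeta=0$, and so $h=0$. The constraint of $(\psi,S')$ is then tight exactly when $S'\subseteq S$. Thus $\mathcal C(x)$ consists of the vectors $\xi=(\dot z,\dot h,\dot\zeta)$ such that $\dot z$ is tangent to the cube, $\|\dot h\|\le\dot\zeta$, and $\langle a_{\psi,S'},\dot z\rangle\ge\ell_\psi(\dot h,\dot\zeta)$ for every tight constraint.

*Step 2: the direction $u^-$.* We have $\Pi_xu^-=(-\mathbf 1_{[m]\setminus S},0,0)$. Hence $g(u^-)\ge m-|S|-m/24$.

*Step 3: the direction $u_\phi$, for $\phi=(\omega,j,l)$.* Put $\lambda=\ell_\phi(\dot h,\dot\zeta)$. The vector $\Pi_xu_\phi$ is the unique maximizer of $\Psi(\xi)=\lambda-\frac12\|\xi\|^2$ on $\mathcal C(x)$, and the maximum is $\frac12\|\Pi_xu_\phi\|^2$.

By (2), $\|\dot h\|^2+\dot\zeta^2\ge2\lambda_+^2$, so $\Psi\le\frac14$. If $\phi$ has a tight constraint with vector $a$, then also $\|\dot z\|\ge\lambda_+/\|a\|$, and
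$$\Psi(\xi)\le\lambda-\Big(1+\frac1{2\|a\|^2}\Big)\lambda_+^2\le\frac{\|a\|^2}{2(1+2\|a\|^2)}.\tag{4}$$
There are three cases.

- If $j>|S|$, then $\phi$ has no tight constraint. The vector $\frac12(0,v_\phi,1)$ is tangent by (2) and attains $\Psi=\frac14$. So $g(u_\phi)=-m^{-2}/2$.
- If $j<|S|$, then $a=\tau\mathbf 1_S$ is tight. By (4), $\|\Pi_xu_\phi\|\le\tau\sqrt m$. So $g(u_\phi)\ge-m^{-2}$.
- If $j=|S|$, the only tight vector of $\phi$ is $a=a_{\phi,S}$. Let $\kappa=1/(1+2\|a\|^2)$, which lies in $[\frac15,\frac13]$ and does not depend on $l$. The vector $\kappa(a,\|a\|^2v_\phi,\|a\|^2)$ is tangent by (2) and attains the bound (4). With $i=i_{\omega,l}(S)$, we get $g(u_\phi)\ge\kappa\rho_i-\tau m-m^{-2}/2\ge\kappa\rho_i-m^{-2}$.

*Step 4: summing.* Let $\chi=1$ if $S\ne\emptyset$ and $\sigma_\omega(S)\le p$, and let $\chi=0$ otherwise. For nonempty $S$, Lemma 5.1 shows that the average over $l$ of $\kappa\rho_{i_{\omega,l}(S)}$ is at least $\kappa(10\chi-1)\ge2\chi-\frac13$. So the first term of (3) is at least $2\chi-\frac13-\frac1m$, and this also holds for $S=\emptyset$. Adding Steps 1 and 2,
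$$W(x)\ge2\chi+4\Big(1-\frac{|S|}m\Big)-\frac13-\frac16-\frac9m\ge2\chi+4\Big(1-\frac{|S|}m\Big)-1 .$$
If $x$ does not anticipate, then $\chi=1$ or $|S|\le m/2$. Both claims follow. ∎

**The losses.** Assume $N\le w/2$. Put $L=\lfloor w/(2N)\rfloor$ and $\gamma=1/(8m\sqrt L)$, so that $w/4\le NL\le w/2$. An *episode* draws a uniformly random labeling $\omega$ and runs the $N$ phases for $L$ rounds each. Its losses are
$$f_t(x)=-\langle r_t,x\rangle,\qquad r_t=\frac Gm\big(\varepsilon_t,0,-\gamma m^{-2}\big).$$
Given $\omega$, all coordinates of the vectors $\varepsilon_t\in\{\pm1\}^m$ are independent, and $\varepsilon_t$ has mean $\gamma\rho$ for the current phase. Thus $\|r_t\|\le G$, and $r_t$ has conditional mean $G\gamma R/m$.

We start an independent episode at each round $2wi+1$ with $i\ge0$ and $2wi+w\le T$. All other losses are zero.

**Lemma 5.3.** *Suppose that all of the learner's information, apart from the gradients of an episode, is independent of that episode's labeling. Then in each round of the episode, $x_t$ anticipates with probability at most $1/4$.*

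*Proof.* Let $t$ be in phase $p$. Replace the signs of this phase by unbiased signs. The Kullback–Leibler divergence from the original experiment to the new one, up to round $t$, is at most $L\gamma^2\|\rho\|^2\le1/64$. By Pinsker's inequality, the probability changes by at most $1/8$.

In the new experiment, $x_t$ is independent of the lists of all blocks starting at or after $p$. A set of more than $m/2$ coordinates misses a given such list with probability at most $2^{-k-4}$. A union bound over fewer than $2^{k+1}$ blocks gives $1/8$. ∎

**Lemma 5.4.** *Suppose that $\Omega$ contains the labelings of all episodes, and that the key vectors are independent of the signs given these labelings. If $x_t$ anticipates with probability at most $3/8$ in every round of every episode, then*
$$\mathbb E\,TR_w(T)\ge\frac{G^2TN}{m^{15}w}.$$

*Proof.* For one episode, let $Y=\max_{\|u\|\le1}\sum_t\langle\Pi_{x_t}u,r_t\rangle$. By homogeneity, $\sum_t\langle\Pi_{x_t}u,r_t\rangle\le\|u\|Y$ for all $u$. Combine these inequalities with the coefficients of (3) and take expectations. Lemma 5.2 gives $\mathbb EW(x_t)\ge1/4$, so
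$$m^5\,\mathbb EY\ge\frac{G\gamma}m\sum_t\mathbb EW(x_t)\ge\frac{G\gamma NL}{4m},\qquad\text{and hence}\qquad\mathbb EY\ge\frac{G\sqrt{Nw}}{64m^7}.$$
If the episode starts at $2wi+1$ and $2wi+w/2\le t\le2wi+w$, then $E_{t,w}=Y/w$. There are at least $T/(3w)$ episodes, and thus at least $T/6$ such rounds. The claim follows from Jensen's inequality and $m\ge6\cdot64^2$. ∎

**Proof of Theorem 3.1.** Put $n=d-m-1$. For $v$ uniform on $\{\pm n^{-1/2}\}^n$ and any fixed $h$, Hoeffding's inequality gives
$$\Pr\big(\langle v,h\rangle>\theta\|h\|\big)\le\exp(-n\theta^2/2).\tag{5}$$

(a) Take the largest $k$ with $Nm^{24}\le d_w$. It exists when $d_w\ge C$. Then $N\le w/2$, $m=O(\log^3d_w)$ and $N\ge d_w/(Cm^{24})$.

Let $\Omega$ contain all labelings. The number of keys is $m^{(2N-1)(k+4)}m(k+1)\le\exp(Nm)$. Since $n\ge5Nm^{23}$, a union bound in (5) shows that separated key vectors exist. Fix them.

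The set $\mathcal K$ does not depend on the drawn labelings, so Lemmas 5.3 and 5.4 give
$$\mathbb E\,TR_w(T)\ge\frac{G^2T\,d_w}{Cm^{39}w}.$$
Some fixed loss sequence attains at least this average.

(b) Take the largest $k$ with $N\le w/2$. Then $N>w/4$ and $m=O(\log^3w)$. Let $\Omega$ contain only the labelings drawn for the episodes, so that there are at most $P=Tm^2$ keys. Draw their vectors independently and uniformly from $\{\pm n^{-1/2}\}^n$.

First run the learner with the projection oracle of $\mathcal K_0$. Lemma 5.3 applies to this run, and given the labelings the run is independent of the key vectors. An oracle answer $(z,h,\zeta)$ lies in $\mathcal K$ whenever $\langle v_\phi,h\rangle\le\theta\|h\|$ for all $\phi$, since then every $\ell_\phi(h,\zeta)\le0$.

By (5), the vectors are separated and all answers lie in $\mathcal K$, except with probability at most
$$(P^2+PQ)\exp(-n\theta^2/2)\le\tfrac1{16}.$$
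The last inequality holds because $d\ge(\log w)^C\log(QT)$ with $C$ large.

A projection onto $\mathcal K_0$ that lies in $\mathcal K$ is also the projection onto $\mathcal K$. So, outside the exceptional event, induction over the queries shows that the run on $\mathcal K$ coincides with the run on $\mathcal K_0$.

Now condition on separation, which leaves the key vectors independent of the signs given the labelings. In the run on $\mathcal K$, each $x_t$ anticipates with probability at most $(\frac14+\frac1{16})/\frac{15}{16}=\frac13$. Lemma 5.4 gives $\mathbb E\,TR_w(T)\ge G^2T/(4m^{15})$. Some fixed set and fixed loss sequence attain at least this average. ∎
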